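# THE LARGEST SET OF ROTATIONS IN WHICH EVERY PAIR HAS A UNIQUE CENTRE OF MASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging on a compact Lie group requires the data to be confined to a region, and it is natural to ask how large that region can be. This paper determines the largest volume of a measurable set in which every two points have a unique centre of mass, on the special orthogonal groups, the unitary groups and the real Grassmannians. On the groups, the maximum is attained by the matrices whose rotation angles are all less than $\pi/2$. The result follows from a sharp isodiametric inequality for the largest rotation angle, valid for every diameter less than $\pi$. For real projective spaces it gives Kalai's double cap conjecture in every dimension. The proof deforms a set without violating its diameter bound and shows that its volume is a subharmonic function of the deformation.

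## 1. INTRODUCTION

Measurements of an orientation, an axis or a subspace take values in a compact Riemannian manifold $M$. The usual way to combine measurements $Q_1,\dots,Q_k$ is to take their centre of mass, or Karcher mean [13], which is a global minimiser of

$$f(X)=\frac1{2k}\sum_{i=1}^k d^2(Q_i,X). \qquad (1)$$

Even two points can have several means, so theorems about (1) confine the data to a region. The uniqueness theorems of Karcher [13], Kendall [14] and Afsari [1] use a geodesic ball. So do the analyses in [2, 17] of the iteration

$$X:=X\exp\Big(\frac1k\sum_{i=1}^k\log(X^{-1}Q_i)\Big). \qquad (2)$$

Manton [17], drawing on Grove, Karcher and Ruh [9], observed that a different norm on the Lie algebra can give a region of much greater volume. This raises the question of how much volume is available if the region may have any shape whatever. The least one can ask of a region is that every two of its points have a unique mean. The present paper finds the exact maximum under this requirement on the special orthogonal groups, the unitary groups and the real Grassmannians. The region is only assumed to be measurable.

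A special case of the question has a long history. Two lines through the origin of $\mathbb R^n$ have a unique mean unless they are perpendicular. Witsenhausen [20] asked in 1974 for the largest fraction of the unit sphere that contains no orthogonal pair, and proved the bound $1/n$. Kalai's double cap conjecture [12] states that two opposite caps of radius $\pi/4$ are optimal. Frankl and Wilson [7] obtained an exponentially small bound, and convex optimisation has narrowed the gap in low dimensions [3, 5, 6]. We know of no earlier solution for any $n\ge3$. Through unit quaternions, the case $n=4$ is exactly the question above for $\mathcal{SO}(3)$.

The route taken here is to maximise volume among sets of given diameter. On spheres and hyperbolic spaces, balls are known to be optimal [4, 18]. The proof in [4] symmetrises across hyperplanes, an operation not generally available on the spaces considered here. On compact Lie groups, Machado [16] has proved related Brunn–Minkowski inequalities, which are asymptotically sharp for small sets. The present question needs an exact result for diameters reaching the cut locus.

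Two older ideas enter the proof. Summing second variations over the gradients of linear functions is the method of Lawson and Simons [15]; Viana [19] used a related stability argument for isoperimetry in real projective space. The volume of a set moved by a Möbius transformation is a Poisson integral, and hence a harmonic function of the transformation [8]. Here the transformation is applied to auxiliary sets whose neighbourhoods cut out the given set. This preserves the diameter bound and makes the volume subharmonic.

Background on Lie groups and Grassmannians can be found in [10, 21].

## 2. MATRIX GROUPS AND THE THEOREM

The results are stated first. Throughout, $M$ is one of the following manifolds, lying in the indicated real vector space $E$.

- The group $\mathcal{SO}(n)$, $n\ge2$, with $E=\mathbb R^{n\times n}$.
- The Grassmannian $\mathcal{G}r(p,n)$, $1\le p<n$, with $E$ the real symmetric $n\times n$ matrices. A $p$-dimensional subspace of $\mathbb R^n$ is represented by the reflection which is $+1$ on the subspace and $-1$ on its orthogonal complement.
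- The group $\mathcal U(n)$, $n\ge1$, with $E=\mathbb C^{n\times n}$.

The first two are called the real cases. Let $\mu$ be the invariant probability measure on $M$. Define

$$\theta(X,Y)=\max_{|v|=1}\angle(Xv,Yv),\qquad B(O,r)=\{X\in M:\theta(O,X)\le r\}. \qquad (3)$$

Then $\theta$ is an invariant metric. It equals the largest absolute value of an eigenangle of $X^{-1}Y$, with eigenangles taken in $[-\pi,\pi]$. On a Grassmannian it is twice the largest principal angle. The word *diameter* always refers to $\theta$.

**Theorem 1** *Let $M$ be $\mathcal{SO}(n)$, $\mathcal U(n)$ or $\mathcal Gr(p,n)$. Let $O\in M$ and let $\Omega\subset M$ be measurable.*

*(a) If $0<r<\pi/2$ and $\Omega$ has diameter at most $2r$, then $\mu(\Omega)\le\mu(B(O,r))$.*

*(b) If every two points of $\Omega$ have a unique Karcher mean, then $\mu(\Omega)\le\mu(\Omega^*)$, where*

$$\Omega^*=\{X\in M:\theta(O,X)<\pi/2\}=\{X\in M:O^*X+X^*O>0\}.$$

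*Both bounds are attained, by $B(O,r)$ and $\Omega^*$ respectively.*

**Corollary 2 (Double Cap)** *Let $n\ge2$. A measurable subset of the unit sphere of $\mathbb R^n$ containing no two orthogonal vectors has surface measure at most that of $\{x:|x_1|>1/\sqrt2\}$.*

Notes: i) On the groups, the hypothesis of (b) says precisely that the principal logarithms in (2) exist for all $X,Q_i\in\Omega$. Thus (b) bounds every region in which (2) can be started at a data point for all choices of data. It also bounds every region on which (1) always has a unique minimiser. Convergence of (2) on $\Omega^*$ is not claimed. ii) On $\mathcal{SO}(3)$ and on real projective spaces, $\theta$ is the Riemannian distance, so (a) is the ordinary isodiametric inequality. iii) The sets attaining equality are not classified here.

### 2.1. The Metric Structure

Give $E$ the inner product $\langle A,B\rangle=\frac12\operatorname{Re}\operatorname{tr}\{A^*B\}$ and give $M$ the induced Riemannian metric. Its distance, gradient and Laplacian are $d$, $\nabla$ and $\Delta=\operatorname{div}\nabla$. The tangent space is

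$$T_XM=\{XZ\in E:\ Z^*=-Z\},$$

and the geodesics are the curves $Xe^{tZ}$. The orthogonal projection of $C\in E$ onto $T_XM$ is

$$\xi_C(X)=\tfrac12(C-XC^*X). \qquad (4)$$

The Karcher means of two points are the midpoints of the shortest geodesics joining them, and distinct shortest geodesics have distinct midpoints. If $\theta(X,Y)<\pi$, the principal logarithm gives the only shortest geodesic. If $\theta(X,Y)=\pi$, a rotation through $\pi$ can be made in either sense, so there are at least two. (For Grassmannians see [21].) Hence

$$X,Y\text{ have a unique Karcher mean}\iff\theta(X,Y)<\pi. \qquad (5)$$

### 2.2. Planes and Angle Functions

This subsection concerns the real cases. A *plane generator* is a matrix $W=v'v^T-vv'^T$ with $v,v'$ orthonormal. Its plane is the span of $v,v'$, and $\Pi=-W^2$ is the orthogonal projection onto that plane. Both $W$ and $\Pi$ have unit norm.

A tangent vector $XW\in T_XM$ with $W$ a plane generator is called *elementary*. On a Grassmannian, tangency means $XW=-WX$. Equivalently, $X$ preserves the plane and has eigenvalues $+1$ and $-1$ on it. A triple $(X,Y,W)$ is a *link* if $XW\in T_XM$ and $YW\in T_YM$ are elementary and $X,Y$ agree on the plane of $W$.

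An *angle function* is a function

$$\alpha(X)=\angle(Xv,w),\qquad |v|=|w|=1,\quad wv^T\in E. \qquad (6)$$

On a Grassmannian the last condition means $w=\pm v$. If $\alpha$ is an angle function then so is $\pi-\alpha$. By (3),

$$|\alpha(X)-\alpha(Y)|\le\theta(X,Y). \qquad (7)$$

**Lemma 3** *In the real cases the following hold.*

*(a) If $\theta(X,Y)=2\rho>0$, there is a plane generator $W$ such that $XW$ and $YW$ are elementary and $Y=Xe^{2\rho W}$ on its plane. In particular, $(Xe^{\rho W},Ye^{-\rho W},W)$ is a link.*

*(b) Where $0<\alpha<\pi$, an angle function is smooth and its gradient is an elementary vector $XW$. Moreover, $\alpha(Xe^{tW})=\alpha(X)+t$ as long as the right side lies in $[0,\pi]$.*

*(c) For every link $(X,Y,W)$ there is an angle function equal to $\pi/2$ at $X$ and $Y$, with gradients $XW$ and $YW$ at these points.*

PROOF. For (a) on $\mathcal{SO}(n)$, take a plane which $X^{-1}Y$ rotates through $2\rho$. On a Grassmannian, take the plane spanned by a pair of principal vectors for the largest principal angle. Both $X$ and $Y$ restrict to reflections of this plane, in lines making the angle $\rho$.

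For (b), write $X^Tw=\cos\alpha\,v-\sin\alpha\,v'$ with $v'$ a unit vector orthogonal to $v$, and put $W=v'v^T-vv'^T$. Differentiating $\cos\alpha=w^TXv$ along $XZ$ gives $\dot\alpha=v'^TZv=\langle W,Z\rangle$. On a Grassmannian the plane is spanned by $v$ and $Xv$, which $X$ interchanges, so $XW$ is tangent. Finally, $w^TXe^{tW}v=\cos(\alpha+t)$.

For (c), take a unit vector $v$ in the plane and put $w=-XWv=-YWv$. On a Grassmannian, choose $v$ to be an eigenvector of the symmetric matrix $XW$, so that $w=\pm v$. The calculation for (b) gives the gradients. □

### 2.3. Möbius Transformations

Let $\mathcal L$ be the connected group of $2n\times2n$ matrices whose Lie algebra is spanned by

$$\hat C=\frac12\begin{pmatrix}0&C\\C^*&0\end{pmatrix}\quad(C\in E),\qquad \begin{pmatrix}Z_1&0\\0&Z_2\end{pmatrix}.$$

Here $Z_1,Z_2$ are skew-Hermitian. They are real in the real cases, and equal on a Grassmannian. Thus $\mathcal L$ is $SO_0(n,n)$, a copy of $GL^+(n,\mathbb R)$, or $U(n,n)$, in the order in which the manifolds were listed.

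An element $g=\begin{pmatrix}g_{11}&g_{12}\\g_{21}&g_{22}\end{pmatrix}$ acts by

$$g(X)=(g_{11}X+g_{12})J_X^{-1},\qquad J_X=g_{21}X+g_{22}. \qquad (8)$$

Since $g$ preserves the form $\operatorname{diag}(I,-I)$, the matrix $J_X$ is invertible for unitary $X$, and

$$J_Y^*\big(g(Y)^*g(X)-I\big)J_X=Y^*X-I. \qquad (9)$$

The matrix $\hat C$ generates the vector field $\xi_C$, while the block diagonal matrices generate isometries of $M$. Therefore $\mathcal L$ preserves $M$. Differentiating (9) in $X$ at $X=Y$ shows that

$$dg(XZ)=g(X)Z',\qquad\text{where } Z=J_X^*Z'J_X. \qquad (10)$$

**Lemma 4** *In the real cases, suppose a function $\varphi$ has elementary gradient $XW$ at $X$. Let $W_g$ be $J_XWJ_X^T$ scaled to unit norm. Then $g(X)W_g$ is elementary, and the gradient of $\varphi\circ g^{-1}$ at $g(X)$ is a positive multiple of it. If $(X,Y,W)$ is a link, then $X$ and $Y$ give the same $W_g$, and $(g(X),g(Y),W_g)$ is a link.*

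PROOF. The matrix $J_XWJ_X^T$ is skew-symmetric of rank two, so $W_g$ is a plane generator. By (10), the derivative of $\varphi\circ g^{-1}$ along $g(X)Z'$ is $\langle J_XWJ_X^T,Z'\rangle$.

On a Grassmannian, $g_{11}=g_{22}$ and $g_{12}=g_{21}$, so $g(X)J_X=J_XX$. Thus $g(X)$ has eigenvalues $+1$ and $-1$ on the plane of $W_g$, and $g(X)W_g$ is tangent.

If $X$ and $Y$ agree on a plane, so do $J_X$ and $J_Y$, and so do $g(X)J_X$ and $g(Y)J_Y$. This proves the last assertion. □

For functions on $\mathcal L$, let $D_C$ be differentiation along $t\mapsto e^{t\hat C}g$. Put

$$\Lambda=\sum_iD_{C_i}^2, \qquad (11)$$

where $C_i$ runs through an orthonormal basis of $E$. Adding the corresponding squares for a basis of the block diagonal matrices gives an elliptic operator $\Delta_{\mathcal L}$, the Laplacian of a right invariant metric. *Subharmonic* always refers to this operator. If a function is locally unchanged when $g$ is followed by one of the block diagonal isometries, then $\Delta_{\mathcal L}$ and $\Lambda$ agree on it.

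## 3. A NUMERICAL EXAMPLE

On the groups, Weyl's integration formula expresses $\mu(\Omega^*)$ as a determinant. For $\mathcal{SO}(5)$ it is the determinant of the Gram matrix of $\sqrt{2/\pi}\sin(t/2)$ and $\sqrt{2/\pi}\sin(3t/2)$ on $[0,\pi/2]$. Some values follow.

| $M$ | Largest measure in Theorem 1(b) |
|---|---|
| Lines in $\mathbb R^3$ | $1-1/\sqrt2\approx0.2929$ |
| $\mathcal{SO}(3)$ | $1/2-1/\pi\approx0.1817$ |
| $\mathcal U(2)$ | $1/4-1/\pi^2\approx0.1487$ |
| $\mathcal{SO}(4)$ | $1/4-2/\pi^2\approx0.0474$ |
| $\mathcal{SO}(5)$ | $1/4-1/(3\pi)-4/(3\pi^2)\approx0.0088$ |

For the first two rows, the upper bounds computed in [3] are about $0.298$ and $0.194$.

In terms of the rotation angles $t_j$ of a matrix in $\mathcal{SO}(n)$, the geodesic ball of [1] is $\sum_jt_j^2<\pi^2/4$, whereas $\Omega^*$ is $\max_j|t_j|<\pi/2$. These coincide for $n=3$. Hence no measurable region of uniqueness in $\mathcal{SO}(3)$ has greater volume than the ball of [1].

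## 4. DEFORMATIONS THAT RESPECT THE DIAMETER

Sections 4 and 5 concern the real cases. Fix $r\in(0,\pi/2)$, together with a finite set of *levels* in $(0,\pi-r)$ which includes $\pi/2$. A *test set* is a set $T=\{\alpha\le c\}$, with $\alpha$ an angle function and $c$ a level. By Lemma 3(b),

$$d(X,T)=\max\{\alpha(X)-c,0\}. \qquad (12)$$

For a family $\mathcal T$ of test sets and $g\in\mathcal L$, define

$$s_T(g,X)=d(X,g(T)),\qquad \Omega_g=\{X\in M:\ s_T(g,X)\le r\text{ for all }T\in\mathcal T\}. \qquad (13)$$

Each $\Omega_g$ is compact.

Choose $\eta>0$ with $c+r+\eta<\pi$ for every level $c$. By Lemma 3(b), the outward normal exponential map of $T$ embeds $\partial T\times[0,r+\eta]$ in $M$. Embeddings of compact manifolds persist under small $C^1$ perturbations, and the test sets form a compact smooth family. Hence there is a connected, relatively compact neighbourhood $\mathcal N$ of the identity of $\mathcal L$ such that the same is true of every $g(T)$ for $g\in\overline{\mathcal N}$. Shrink $\mathcal N$ so that its elements move every point a distance less than $\eta$.

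For $g\in\mathcal N$, three properties follow.

(N1) An outward normal geodesic from $g(T)$ of length $\rho\le r+\eta$ ends at distance $\rho$ from $g(T)$.

(N2) The function $s_T$ is jointly smooth where $0<s_T<r+\eta$.

(N3) The shell $\{X:r\le s_T(g,X)\le r+\epsilon\}$ has measure $O(\epsilon)$, uniformly in $g$.

Call $\mathcal T$ *complete* if, for every angle function $\alpha$, it contains at least one of $\{\alpha\le\pi/2\}$ and $\{\alpha\ge\pi/2\}$.

**Lemma 5** *If $\mathcal T$ is complete, then $\Omega_g$ has diameter at most $2r$ for every $g\in\mathcal N$.*

PROOF. Suppose $X,Y\in\Omega_g$ and $\theta(X,Y)=2\rho>2r$. Lemma 3(a) gives a link $(X_1,Y_1,W)$ with $X=X_1e^{-\rho W}$ and $Y=Y_1e^{\rho W}$.

First let $\rho\ge r+\eta$. Lemma 3(b) and (c) give an angle function with $\alpha(X)=\pi/2-\rho$ and $\alpha(Y)=\pi/2+\rho$. By completeness, one of $X,Y$ is at distance $\rho$ from some $T\in\mathcal T$. Its distance from $g(T)$ then exceeds $\rho-\eta\ge r$, a contradiction.

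Now let $\rho<r+\eta$. Transport the link by $g^{-1}$ using Lemma 4, and let $\alpha$ be the angle function that Lemma 3(c) assigns to the transported link. By Lemma 4 again, $\alpha\circ g^{-1}$ equals $\pi/2$ at $X_1$ and $Y_1$, and its gradients there are positive multiples of $X_1W$ and $Y_1W$. Property (N1) gives

$$d\big(Y,g\{\alpha\le\pi/2\}\big)=\rho=d\big(X,g\{\alpha\ge\pi/2\}\big).$$

One of these two test sets belongs to $\mathcal T$, which again contradicts (13). □

## 5. DERIVATIVES AND BOUNDS

This section shows that $\mu(\Omega_g)$ is subharmonic, by comparing derivatives in $g$ with derivatives in $X$.

Write $s=s_T(g,X)$ and suppose $0<s<r+\eta$. Let $X_0$ be the point of $g(T)$ nearest to $X$. By Lemmas 3(b) and 4, the outward unit normal at $X_0$ is an elementary vector $\nu=X_0W$. Then $X=X_0e^{sW}$, and

$$\nabla s=XW,\qquad \nu=XN,\qquad N=\cos s\;W+\sin s\;\Pi. \qquad (14)$$

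Here $\nu$ is regarded as an $E$-valued function of $(g,X)$. The first variation of distance gives

$$D_Cs=-\langle\xi_C(X_0),\nu\rangle=-\langle C,\nu\rangle. \qquad (15)$$

**Lemma 6** *Let $s,s'$ be the distance functions of two test sets. Wherever both lie in $(0,r+\eta)$,*

$$\sum_i(D_{C_i}s)^2=\|\nabla s\|^2, \qquad (16)$$

$$\sum_i(D_{C_i}s)(D_{C_i}s')\ \ge\ \langle\nabla s,\nabla s'\rangle-\tfrac12(s-s')^2, \qquad (17)$$

$$\Lambda s=\Delta s. \qquad (18)$$

PROOF. Both sides of (16) equal one. Since skew-symmetric and symmetric matrices are orthogonal, the left side of (17) is

$$\langle\nu,\nu'\rangle=\cos s\cos s'\,\langle W,W'\rangle+\sin s\sin s'\,\langle\Pi,\Pi'\rangle .$$

Let $G$ be the $2\times2$ matrix of inner products between oriented orthonormal bases of the two planes. Then $\langle W,W'\rangle=\det G$ and $\langle\Pi,\Pi'\rangle=\frac12\sum G_{jk}^2\ge\det G$. Both sines are positive, so $\langle\nu,\nu'\rangle\ge\cos(s-s')\langle W,W'\rangle$. This gives (17), because $|\langle W,W'\rangle|\le1$.

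For (18), call a skew-symmetric matrix $Z$ *mixed* if $Z=\Pi Z+Z\Pi$. This means that both its diagonal blocks vanish relative to the plane of $W$ and its complement. Under $XZ\mapsto Z$, the tangent space splits orthogonally as

$$\mathbb RW\oplus\mathfrak h\oplus\mathfrak h_0, \qquad (19)$$

where $\mathfrak h$ consists of its mixed elements and $\mathfrak h_0$ of those with $\Pi Z=0$. On a Grassmannian this uses the fact that $\Pi$ commutes with $X$.

Every commutator of $W$ with a skew-symmetric matrix is mixed. So is every derivative of $W$, because plane generators are orthogonally conjugate to one another. If $W$ has derivative $Z$ and $s$ is held fixed, then $N$ has derivative

$$KZ=\cos s\;Z-\sin s\,(ZW+WZ).$$

For mixed $Z$, the matrix $ZW+WZ$ is symmetric and has the same norm as $Z$. Hence $K$ is an isometry on mixed matrices. Also $K[Z,W]=[Z,N]$ for every skew-symmetric $Z$, since conjugating $W$ conjugates $N$.

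Let $\partial_Z$ denote differentiation in $X$ along $XZ$. The Hessian of $s$ is the self-adjoint operator

$$HZ=\partial_ZW+\tfrac12[Z,W].$$

Its range lies in $\mathfrak h$, so it vanishes on $\mathbb RW\oplus\mathfrak h_0$.

Moving along the normal geodesic does not change $X_0$, so $\partial_W\nu=0$. If $Z$ is orthogonal to $W$, then $\partial_Zs=0$, and

$$\partial_Z\nu=XZN+XK\big(HZ-\tfrac12[Z,W]\big)=X\big(\tfrac12(ZN+NZ)+KHZ\big).$$

This vanishes for $Z\in\mathfrak h_0$. For $Z\in\mathfrak h$, the matrix $ZN+NZ=\sin s\;Z+\cos s\,(ZW+WZ)$ is orthogonal to $KZ$. Therefore

$$\langle XKZ,\partial_Z\nu\rangle=\langle Z,HZ\rangle,\qquad Z\in\mathfrak h. \qquad (20)$$

Let $Z_a$ be an orthonormal basis of $\mathfrak h$. Since $X\,D_CW=\nabla D_Cs$, equation (15) gives $D_CW=-\sum_a\langle C,\partial_{Z_a}\nu\rangle Z_a$. Put $N_s=-\sin s\;W+\cos s\;\Pi$. Differentiating (14) yields

$$D_C\nu=-\langle C,\nu\rangle XN_s-\sum_a\langle C,\partial_{Z_a}\nu\rangle XKZ_a .$$

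Consequently,

$$\Lambda s=-\sum_i\langle C_i,D_{C_i}\nu\rangle=\langle N,N_s\rangle+\sum_a\langle XKZ_a,\partial_{Z_a}\nu\rangle .$$

The first term is zero. By (20), the second is $\operatorname{tr}H=\Delta s$. □

**Lemma 7** *For every family $\mathcal T$ of test sets, the function $F(g)=\mu(\Omega_g)$ is upper semicontinuous and subharmonic on $\mathcal N$.*

PROOF. First let $\mathcal T$ be finite, with distance functions $s_1,\dots,s_m$. For $0<\epsilon<\eta$, choose a smooth nonincreasing function $\chi$ which is one on $(-\infty,r]$ and zero on $[r+\epsilon,\infty)$, with $|\chi'|\le2/\epsilon$. By (N2), the product $u=\prod_j\chi(s_j)$ is smooth on $\mathcal N\times M$.

Equations (16) and (18) give $(\Lambda-\Delta)\chi(s_j)=0$. Only cross terms therefore survive in the product rule:

$$(\Lambda-\Delta)u=\sum_{j\ne k}\chi'(s_j)\chi'(s_k)\Big(\sum_i(D_{C_i}s_j)(D_{C_i}s_k)-\langle\nabla s_j,\nabla s_k\rangle\Big)\prod_{l\ne j,k}\chi(s_l).$$

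A term vanishes unless $s_j,s_k\in[r,r+\epsilon]$. There, $0\le\chi'(s_j)\chi'(s_k)\le4/\epsilon^2$, so (17) shows that the term is at least $-2$.

Put $F_\epsilon(g)=\int_Mu\,d\mu$. This is unchanged when $g$ is followed by an isometry. Since $\int_M\Delta u\,d\mu=0$, property (N3) gives

$$\Delta_{\mathcal L}F_\epsilon=\Lambda F_\epsilon\ge-O(\epsilon),$$

with a constant depending on the finite family. Also $F_\epsilon\to F$ uniformly, again by (N3). Thus $F$ is continuous and has nonnegative distributional Laplacian, so it is subharmonic.

For a general family, $\{(g,X):X\in\Omega_g\}$ is an intersection of closed subsets of the second countable space $\mathcal N\times M$. A countable subfamily has the same intersection. Hence $F$ is a bounded decreasing limit of continuous subharmonic functions, and the lemma follows. □

## 6. PROOF OF THE THEOREM

Fix $r\in(0,\pi/2)$. Taking the closure of a set does not change its diameter, so it suffices to prove part (a) for compact sets.

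The nonempty compact sets of diameter at most $2r$ form a compact space in the Hausdorff metric, and $\mu$ is upper semicontinuous on this space. Thus $\mu$ attains a maximum $V$, and the maximisers form a compact family. Choose a maximiser $\Omega$ and a point $O\in M$ so that

$$R=\max_{X\in\Omega}\theta(O,X) \qquad (21)$$

is as small as possible. Taking a centre in $\Omega$ shows $R\le2r<\pi$.

If $R\le r$, then $V\le\mu(B(O,r))$. All balls of radius $r$ have the same measure, so part (a) follows. **Assume from now on that $R>r$.** The next two subsections construct a maximiser with a smaller value of (21).

### 6.1. Rotations and Subspaces

Use the levels $\pi/2$ and $R-r$. Let $\mathcal T$ consist of

- every set $\{\alpha\le\pi/2\}$ for which $\alpha\le\pi/2+r$ on $\Omega$;
- every set $T_v=\{X:\angle(Xv,Ov)\le R-r\}$, with $|v|=1$ and $Ovv^T\in E$.

By (7), an angle function cannot take both a value above $\pi/2+r$ and a value below $\pi/2-r$ on $\Omega$. So $\mathcal T$ is complete, and Lemma 5 gives $\mu(\Omega_g)\le V$ on $\mathcal N$. By (12), $\Omega\subset\Omega_{\mathrm{id}}$, so equality holds at the identity. Lemma 7 and the strong maximum principle now give

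$$\mu(\Omega_g)=V\quad\text{for every }g\in\mathcal N. \qquad (22)$$

Take $g_t=e^{t\hat O}$ for small $t>0$. Along this flow, $U=O^TX$ satisfies $\dot U=\frac12(I-U^2)$. Hence

$$\frac{d}{dt}\cos\angle(Xv,Ov)=\tfrac12\big(1-v^TU^2v\big)\ge0, \qquad (23)$$

and $g_t(T_v)\subset T_v$.

Suppose some $X\in\Omega_{g_t}$ has $\theta(O,X)\ge R$. Apply Lemma 3(a) to $O$ and $X$, obtaining $W$. Choose a unit vector $v$ in its plane, taking an eigenvector of $O$ in the Grassmannian case. Then $T_v\in\mathcal T$ and $\angle(Xv,Ov)=\theta(O,X)$. Therefore

$$r\ \ge\ d(X,g_t(T_v))\ \ge\ d(X,T_v)=\theta(O,X)-R+r .$$

It follows that $\theta(O,X)=R$, and that the unique point of $T_v$ nearest to $X$ lies in $g_t(T_v)$. This point is $X_0=Xe^{-rW}\in\partial T_v$.

The matrix $O^TX_0$ rotates the plane through $R-r$, so the right side of (23) at $X_0$ is $\sin^2(R-r)>0$. Flowing backwards from $X_0$ therefore leaves $T_v$ at once, and by (23) it never returns. This contradicts $X_0\in g_t(T_v)$.

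Thus $\theta(O,X)<R$ throughout the compact set $\Omega_{g_t}$. By (22) and Lemma 5 this set is a maximiser, contrary to the choice of $R$. Part (a) is proved in the real cases.

### 6.2. Unitary Matrices

On $\mathcal U(n)$ the same plan works, with two monotone sets in place of the test sets. Translate so that $O=I$.

If $U$ does not have eigenvalue $-1$, let $\lambda(U)\in(-\pi,\pi)$ be its largest eigenangle. Then

$$\theta(X,Y)=\max\{\lambda(Y^{-1}X),\lambda(X^{-1}Y)\}$$

whenever $\theta(X,Y)<\pi$. Call a curve *increasing* if $\dot U=iUP$ with $P$ positive semidefinite. Left translations, multiplication by unit scalars and, by (10), Möbius transformations all preserve increasing curves.

Along an increasing curve avoiding the eigenvalue $-1$, the Cayley transform $i(I-U)(I+U)^{-1}$ has derivative $2(I+U^*)^{-1}P(I+U)^{-1}\ge0$. So the ordered eigenangles are nondecreasing. In particular, $\lambda(Y^{-1}X)$ is nondecreasing in $X$ and nonincreasing in $Y$ for as long as it is defined.

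*The deformation.* Enlarge $\Omega\cup\{I\}$ to a set $\Omega'$ which is maximal under inclusion among sets of diameter at most $2r$. It is compact. Choose open sets with $\Omega'\subset\mathcal O'\Subset\mathcal O$, where $\mathcal O$ has diameter less than $\pi$. Put

$$A^+=\{X\in\mathcal O:\ \lambda(Y^{-1}X)\le2r\text{ for all }Y\in\Omega'\},$$

$$A^-=\{Y\in\mathcal O:\ \lambda(Y^{-1}X)\le2r\text{ for all }X\in A^+\}.$$

Their intersection contains $\Omega'$ and has diameter at most $2r$, so it equals $\Omega'$. Define

$$S^\pm=\{X\in A^\pm:\ \lambda(X^{\pm1})\le R\}.$$

These sets are closed in $\mathcal O$ and contain $\Omega$. Along increasing curves in $\mathcal O$, the indicator of $S^+$ is nonincreasing and that of $S^-$ is nondecreasing.

For $g$ near the identity, let

$$g_\pm(X)=e^{\pm ir}g(e^{\mp ir}X),\qquad \Omega_g=\mathcal O'\cap g_+(S^+)\cap g_-(S^-). \qquad (24)$$

As $g$ tends to the identity, every limit of points of $\Omega_g$ lies in $S^+\cap S^-\subset\Omega'$. So, on a small connected neighbourhood $\mathcal N$ of the identity, the sets $\Omega_g$ are compact and lie in a fixed compact subset of $\mathcal O'$. Shrink $\mathcal N$ so that $h_\pm g_\pm^{-1}(\overline{\mathcal O'})$ stays in a fixed compact subset of $\mathcal O$ for all $g,h\in\mathcal N$.

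*The diameter.* Let $X,Y\in\Omega_g$. For small $\epsilon>0$, put $X_0=e^{-i\epsilon}g_+^{-1}(X)$ and $Y_0=g_-^{-1}(Y)$. Then $\lambda(Y_0^{-1}X_0)<2r$. For $h\in\mathcal N$, consider

$$U_h=h_-(Y_0)^{-1}h_+(X_0)=e^{2ir}\,h(e^{ir}Y_0)^*\,h(e^{-ir}X_0).$$

It never has eigenvalue $-1$, because $h_-(Y_0)$ and $h_+(X_0)$ lie in $\mathcal O$. By (9), it has eigenvalue $e^{2ir}$ only if $Y_0^{-1}X_0$ does, which is not the case. Continuity along a path from the identity to $g$ gives $\lambda(U_g)<2r$. Letting $\epsilon\to0$ gives $\lambda(Y^{-1}X)\le2r$. Interchanging $X$ and $Y$ shows that $\Omega_g$ has diameter at most $2r$.

*The volume.* Let $\varphi^\pm$ be an average of small left translates of the indicator of $S^\pm$, taken with a smooth probability density. Put $u^\pm(g,X)=\varphi^\pm(g_\pm^{-1}(X))$ on $\mathcal N\times\mathcal O'$. If the translations and $\mathcal N$ are small enough, $u^+u^-$ is supported in a fixed compact subset of $\mathcal O'$, by the same limiting argument as above. Monotonicity gives

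$$\nabla u^+=-iXP,\qquad\nabla u^-=iXP',\qquad P,P'\ge0 .$$

By (4) and (24),

$$D_Cu^\pm=-\xi_{e^{\pm ir}C}\,u^\pm=-\langle C,e^{\mp ir}\nabla u^\pm\rangle .$$

On a submanifold of a Euclidean space, the squares of the tangential projections of an orthonormal basis sum to the Laplacian [11, Theorem 3.1.4]. Hence $\Lambda u^\pm=\Delta u^\pm$, and

$$(\Lambda-\Delta)(u^+u^-)=2\langle e^{-ir}\nabla u^+,e^{ir}\nabla u^-\rangle-2\langle\nabla u^+,\nabla u^-\rangle=(1-\cos2r)\operatorname{tr}\{PP'\}\ge0 .$$

The block diagonal isometries commute with scalar multiplication, so $\int_{\mathcal O'}u^+u^-\,d\mu$ is locally invariant under them. It is therefore subharmonic in $g$. As the translations shrink, $\varphi^\pm$ converge in $L^1$ to the indicators, and the integral converges locally uniformly to $\mu(\Omega_g)$. Thus $\mu(\Omega_g)$ is subharmonic. It is at most $V$, with equality at the identity, so (22) holds again.

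*The contraction.* The flow $g_t=e^{t\hat I}$ moves each eigenangle according to $\dot\phi=-\sin\phi$. So $(g_t)_\pm$ move them according to $\dot\phi=-\sin(\phi\mp r)$. Since $\sin(R-r)>0$, for small $t>0$ the first of these flows carries $R$ to some $R'<R$, and the second carries $-R$ to $-R'$. Both preserve the order of the eigenangles, which stay away from $\pm\pi$. Hence $\Omega_{g_t}\subset B(I,R')$. This contradicts the choice of $R$ and completes the proof of part (a).

### 6.3. Sets with Unique Means

Let $\Omega$ satisfy the hypothesis of part (b). By (5), $\theta<\pi$ on $\Omega\times\Omega$. Every compact subset of $\Omega$ therefore has diameter at most $2r$ for some $r<\pi/2$. By part (a), its measure is at most $\mu(B(O,r))\le\mu(\Omega^*)$. Inner regularity gives $\mu(\Omega)\le\mu(\Omega^*)$.

The triangle inequality shows that $B(O,r)$ has diameter at most $2r$ and that $\theta<\pi$ on $\Omega^*\times\Omega^*$. Both bounds are therefore attained. This proves Theorem 1. □

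PROOF OF COROLLARY 2. If $S$ contains no orthogonal pair, neither does $S\cup(-S)$. The corresponding set of lines satisfies the hypothesis of Theorem 1(b) on $\mathcal Gr(1,n)$, by (5). In this case $\Omega^*$ consists of the lines making an angle less than $\pi/4$ with a fixed line. Its preimage in the sphere is the double cap. □

## 7. CONCLUSION

On the special orthogonal groups, the unitary groups and the real Grassmannians, balls for the largest rotation angle maximise volume at every diameter less than $\pi$. Consequently, the open ball of radius $\pi/2$ has the largest volume among measurable sets in which every pair has a unique centre of mass. For lines, this is the double cap conjecture. The cases of equality, and the corresponding question on the other compact Lie groups and on complex Grassmannians, are not settled here.
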